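\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\qr}{\mathcal{Q}}
\newcommand{\pol}{\boldsymbol{P}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\pth}{\mathit{path}}
\newcommand{\PSPACE}{\textsc{Pspace}}
\newcommand{\gd}{\mathord{\text{\$}}}
\newcommand{\bg}{\mathord{\vdash}}
\newcommand{\md}{\mathord{\#}}
\newcommand{\en}{\mathord{\dashv}}
\newcommand{\mk}{\mathord{\diamond}}
\newcommand{\sepr}{\mathord{\bullet}}
\newcommand{\lm}{\mathord{\triangleright}}
\newcommand{\rmk}{\mathord{\triangleleft}}
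\newcommand{\problem}[3]{\par\medskip\noindent
  \fbox{\parbox{0.97\linewidth}{#1:\\ \textbf{Input:} #2\\
  \textbf{Question:} #3}}\par\medskip}

\title{Parallel-Correctness Transfer Is Undecidable\\ for Regular Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query is parallel-correct under a distribution policy if it can be answered
by distributing the data once and taking the union of the local results.
Parallel-correctness \emph{transfers} from a source query to a target query if
every policy that is correct for the source is correct for the target. For
conjunctive queries, one node per atom suffices to exhibit a failure of
transfer. We ask how many nodes it takes once queries are recursive, and show
that there is no computable bound: transfer between two regular path queries
is undecidable, although their containment is just inclusion of regular
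languages. The problem is $\Pi^0_1$-complete, already for a suitable fixed
target, and also for a suitable fixed source. We further identify three
decidable cases. Transfer is \PSPACE-complete on networks with at most $k$
nodes, for $k$ fixed or given in unary. It is $\Pi^P_2$-complete for the
policies that keep every matching walk of the source together. It is decidable
for unrestricted policies if both queries are finite unions of expressions
$uA^*v$, with words $u,v$ and a set $A$ of labels.
\end{abstract}

\section{Introduction}

Moving data between servers is expensive, so a distributed database system
benefits when the placement chosen for one query can be kept for the next.
Ameloot, Geck, Ketsman, Neven and Schwentick~\cite{AGKNS} turned this
observation into a static analysis problem. A \emph{distribution policy} sends
each fact to some nodes of a network. A query is \emph{parallel-correct} under
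the policy if its result is always the union of its results at the nodes.
Parallel-correctness \emph{transfers} from $\qr$ to $\qr'$ if every policy
that is correct for $\qr$ is also correct for $\qr'$. They proved that
transfer is $\Pi^P_3$-complete for conjunctive queries (CQs). Later work
treats parallel-correctness with union and negation~\cite{GKNS}, transfer
under bag semantics~\cite{KNV}, and the correctness of multi-round evaluation
of Datalog programs~\cite{KAK,NSSV}.

The definition of transfer ranges over networks of every size. For CQs this is
harmless, as the counterexample policy of~\cite{AGKNS} needs at most one node
per atom of $\qr'$. A recursive query has no bound on the number of facts
behind an answer. In this paper, we ask what this does to transfer: \emph{how
large a network is needed to see that a placement cannot be reused?}

We study the question for regular path queries (RPQs), the basic recursive
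queries on graph databases. An RPQ returns the endpoints of the walks whose
labels spell a word of a given regular language. Containment of RPQs is
language inclusion, and parallel-correctness under an explicitly listed policy
is only coNP-complete, one level lower than for CQs. One would therefore
expect a pumping argument to bound the size of the network.

We show that no computable bound exists. \emph{Transfer between two RPQs is
undecidable}, and more precisely $\Pi^0_1$-complete
(Theorem~\ref{thm:main}). This needs no conjunction, negation, inverse edges
or constraints. It holds for one fixed target query over ten labels, and also
for one fixed source query over a larger alphabet. To our knowledge, RPQs are
the first query class for which containment and parallel-correctness are known
to be decidable while transfer is not. The reason is that transfer compares
the \emph{minimal witnesses} of the two queries. In a minimal witness, every
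matching walk has to use every fact. We use this universal condition to force
two paths to run through the same vertices in compatible orders.

We then give three restrictions that each restore decidability. First,
transfer is decidable if both queries are finite unions of expressions
$uA^*v$ (Theorem~\ref{thm:star}). Up to the empty word, this class includes
the simple transitive expressions of Martens and Trautner~\cite{MT}, which
cover almost all path expressions in the query logs they examined. Second, for
arbitrary RPQs, transfer on networks with at most $k$ nodes is
\PSPACE-complete, for $k$ fixed or given in unary (Theorem~\ref{thm:k}).
Third, if we consider only the \emph{generous} policies, which keep together
the facts of every matching walk of $\qr$, minimal or not, the problem is
$\Pi^P_2$-complete (Theorem~\ref{thm:generous}). Thus, undecidability needs
both unbounded networks and minimality.

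The closest undecidability results that we know concern determinacy of an RPQ
by a set of RPQ views~\cite{GMO}, and containment of conjunctive RPQs under
atom-injective semantics~\cite{FR}. For the latter, Figueira and Romero encode
solutions of Post's correspondence problem by identifying vertices of
different paths. Our counterexamples are of this kind as well. However, we
have just two RPQs under the standard semantics, and the identifications have
to be enforced by minimality. Membership of a fact in a minimal witness within
a \emph{given} database is studied in~\cite{KK,BFL}, and smallest witnesses of
certain one-label RPQs in~\cite{AGW}.

\medskip\noindent
\textbf{Outline.} Section~\ref{sec:defs} fixes the terminology.
Section~\ref{sec:pc} relates parallel-correctness to minimal witnesses, and
Section~\ref{sec:trans} contains the undecidability proof. Bounded networks
and generous policies are the subject of Section~\ref{sec:families}, and
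Section~\ref{sec:concl} lists open questions. The proofs that are only
sketched in the body are given in full in the appendix.

\section{Definitions}\label{sec:defs}

\paragraph{Instances and walks.}
Let $\dom$ be an infinite set of data values, which we call \emph{vertices}. A
schema $\Sigma$ is a finite set of binary relation names, called
\emph{labels}. A \emph{fact} $\sigma(u,v)$ is viewed as an edge with label
$\sigma$, tail $u$ and head $v$. It is a \emph{loop} if $u=v$. An
\emph{instance} $I$ is a finite set of facts, and $\adom(I)$ is the set of its
vertices. A \emph{walk} from $v_0$ to $v_n$ is a sequence
$\sigma_1(v_0,v_1),\dots,\sigma_n(v_{n-1},v_n)$ with $n\ge0$. Its \emph{label}
is $\sigma_1\cdots\sigma_n$. It is an \emph{$L$-walk} if its label belongs to
the language $L$, and a \emph{simple path} if $v_0,\dots,v_n$ are distinct.

\paragraph{Regular path queries.}
A regular language $L\subseteq\Sigma^+$ defines the RPQ $\qr_L$, where
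$\qr_L(I)$ consists of the pairs $(s,t)$ such that $I$ contains an $L$-walk
from $s$ to $t$. Unless stated otherwise, $L$ is given by a nondeterministic
finite automaton without $\varepsilon$-moves. Two queries are always compared
over a schema that contains the labels of both.

\begin{definition}
An instance $W$ is a \emph{minimal witness} of $(s,t)$ for $\qr$ if
$(s,t)\in\qr(W)$ and $(s,t)\notin\qr(W')$ for all $W'\subsetneq W$. A set of
facts is \emph{relevant} for $\qr$ if it is contained in a minimal witness (of
some pair) for $\qr$.
\end{definition}

Equivalently, $W$ is a minimal witness of $(s,t)$ for $\qr_L$ if it contains
an $L$-walk from $s$ to $t$ and \emph{every} such walk uses all facts of $W$.
We often write ``for $L$'' instead of ``for $\qr_L$''. Both notions are
invariant under renaming of vertices.

\paragraph{Networks and policies.}
The following notions are from~\cite{AGKNS}. A \emph{network} is a nonempty
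finite set $\mathcal N$ of \emph{nodes}. A \emph{distribution policy} $\pol$
maps every fact over $\Sigma$ to a subset of $\mathcal N$. A set $F$ of facts
\emph{meets} under $\pol$ if some node belongs to $\pol(f)$ for all $f\in F$.
A query $\qr$ is \emph{parallel-correct on $I$} under $\pol$ if
\[
  \qr(I)=\bigcup_{\kappa\in\mathcal N}\qr(\{f\in I\mid\kappa\in\pol(f)\}),
\]
and it is \emph{parallel-correct} under $\pol$ if this holds for all $I$.

\section{Parallel-Correctness}\label{sec:pc}

Minimal witnesses take over the role that minimal valuations have for CQs. The
next lemma and its proof carry over from~\cite{AGKNS}.

\begin{lemma}\label{lem:pc}
An RPQ $\qr$ is parallel-correct under $\pol$ if and only if
\begin{itemize}
\item[(W1)] every minimal witness for $\qr$ meets under $\pol$.
\end{itemize}
\end{lemma}

\begin{proof}
(if) By monotonicity, every local answer is a global answer. Every answer in
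$\qr(I)$ has a minimal witness inside $I$, and is produced at a node where
that witness meets.

(only-if) If a minimal witness $W$ of $(s,t)$ does not meet, then on input $W$
each node holds a proper subset of $W$, and no node produces $(s,t)$.
\end{proof}

\begin{example}\label{ex:bac}
A minimal witness for $ba^*c$ consists of a $b$-fact, a simple $a$-path and a
$c$-fact. So the query is parallel-correct if we arrange the nodes in a grid,
hash every $b$-fact to a row and every $c$-fact to a column, and replicate the
$a$-facts. This is a sensible placement when $a$ is a small hierarchy and
$b,c$ are large.\qed
\end{example}

For explicitly listed policies the complexity is easy to determine. The lower
bound uses the familiar connection between relevant edges and disjoint paths
(cf.~\cite{KK}).

\begin{proposition}\label{prop:pc}
Given an RPQ $\qr$, an instance $J$ and a table of the values of $\pol$ on
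$J$, it is coNP-complete to decide whether $\qr$ is parallel-correct under
$\pol$ on all $I\subseteq J$.
\end{proposition}

\begin{proof}
A violating $I$ can be guessed and checked in polynomial time. For hardness,
recall that it is NP-complete whether a directed graph with distinct terminals
has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to
$t_2$~\cite{FHW}. Let $J$ contain the edges of the graph as $a$-facts,
together with $b(s,s_1)$, $e=a(t_1,z)$, $a(z,s_2)$ and $c(t_2,t)$, where
$s,z,t$ are new. Send $e$ to one node and all other facts to a second node.
Then $\qr_{ba^*c}$ fails on some $I\subseteq J$ if and only if a minimal
witness inside $J$ contains $e$. This means that a simple path from $s_1$ to
$t_2$ uses $e$, that is, the disjoint paths exist.
\end{proof}

For transfer we have to test relevance when no surrounding instance is given.
To this end we abbreviate the parts of a witness that lie outside the tested
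set. A \emph{link} is a triple $(u,w,v)\in\dom\times\Sigma^+\times\dom$,
viewed as an edge labeled by a word. Facts are links with one-letter labels,
and walks over sets of links are defined in the obvious way.

\begin{lemma}\label{lem:links}
An instance $F$ is relevant for $L$ if and only if there are vertices $s,t$
and a finite set $E$ of links such that
\begin{itemize}
\item[$(*)$] $F\cup E$ has an $L$-walk from $s$ to $t$, but for every
$f\in F$, the set $(F\setminus\{f\})\cup E$ has none.
\end{itemize}
Moreover, if $H\supseteq F$ is a minimal witness of $(s,t)$ and $\pi$ is an
$L$-walk from $s$ to $t$ in $H$, then $E$ can be chosen to have one link for
each maximal nonempty subwalk of $\pi$ without facts from $F$. The endpoints
of these links lie in $\adom(F)\cup\{s,t\}$.
\end{lemma}

\begin{proof}
(if) Add to $F$, for each link of $E$, a path with the same label and
endpoints and with new inner vertices. The resulting instance $G$ has an
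$L$-walk from $s$ to $t$. A walk from $s$ to $t$ in $G\setminus\{f\}$ can only
traverse the new paths as a whole, so it yields a walk over
$(F\setminus\{f\})\cup E$ with the same label. Hence, every minimal witness of
$(s,t)$ inside $G$ contains $F$.

(only-if) Let $E$ record the endpoints and labels of the stated subwalks. Then
$\pi$ becomes a walk over $F\cup E$. A walk over $(F\setminus\{f\})\cup E$
expands to a walk in $H\setminus\{f\}$, so by minimality it is not an $L$-walk
from $s$ to $t$.
\end{proof}

\begin{proposition}\label{prop:rel}
Whether a given instance $F$ is relevant for a given RPQ can be decided in
\PSPACE.
\end{proposition}

\begin{proof}
Let $S$ be the state set of the automaton. Guess $s,t$ among $\adom(F)$ and
two further vertices, and let $D=\adom(F)\cup\{s,t\}$. We consider only links
with endpoints in $D$. A set $X\subseteq D\times S$ is \emph{closed} under
$(u,w,v)$ if $(v,q)\in X$ whenever $(u,p)\in X$ and the automaton can go from
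$p$ to $q$ on $w$. A set of links has no $L$-walk from $s$ to $t$ if and only
if some $X$ is closed under all of them, contains $(s,p)$ for every initial
state $p$, and contains $(t,q)$ for no final state $q$.

For each $f\in F$, guess such a set $X_f$ for the links in $F\setminus\{f\}$.
Call a link \emph{safe} if every $X_f$ is closed under it. By
Lemma~\ref{lem:links}, $F$ is relevant if and only if, for some guess, there
is an $L$-walk from $s$ to $t$ made of facts of $F$ and safe links. We guess
this walk link by link, and each link $(u,w,v)$ letter by letter, along with
the current state of an accepting run. To verify safety, we maintain for each
$f$ the set of states reachable from $\{p\mid(u,p)\in X_f\}$ on the current
prefix of $w$. This takes polynomial space, and Savitch's theorem removes the
nondeterminism.
\end{proof}

\section{Transferability}\label{sec:trans}

We refine the notion of transfer from~\cite{AGKNS} by counting nodes.

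\begin{definition}
Let $k\ge1$. Parallel-correctness \emph{$k$-transfers} from $\qr$ to $\qr'$
if, for every policy $\pol$ over at most $k$ nodes, parallel-correctness of
$\qr$ under $\pol$ implies that of $\qr'$. It \emph{transfers} if it
$k$-transfers for all $k$. We call $\qr$ the \emph{source} and $\qr'$ the
\emph{target}.
\end{definition}

For a nonempty instance $F$, let $\pol_F$ be the policy with one node for each
$f\in F$, which receives all facts except $f$. A set of facts meets under
$\pol_F$ if and only if it does not contain $F$. These are the counterexample
policies of~\cite{AGKNS}.

\begin{lemma}\label{lem:trans}
Parallel-correctness $k$-transfers from an RPQ $\qr$ to an RPQ $\qr'$ if and
only if
\begin{itemize}
\item[(W2$_k$)] every nonempty set of at most $k$ facts that is relevant for
$\qr'$ is relevant for $\qr$.
\end{itemize}
Consequently, it transfers if and only if
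\begin{itemize}
\item[(W2)] every minimal witness for $\qr'$ is relevant for $\qr$.
\end{itemize}
\end{lemma}

\begin{proof}
(if) Let $\qr$ be parallel-correct under a policy with at most $k$ nodes, and
suppose that a minimal witness $W$ for $\qr'$ does not meet. Pick for each
node a fact of $W$ that is not sent there. The picked facts do not meet. By
(W2$_k$) they lie in one minimal witness for $\qr$, contradicting (W1).

(only-if) By Lemma~\ref{lem:pc}, a query is parallel-correct under $\pol_F$ if
and only if $F$ is not relevant for it. So if $F$ violates (W2$_k$), then
$\pol_F$ refutes $k$-transfer.
\end{proof}

\begin{example}
Parallel-correctness transfers from $b(aa)^*c$ to $ba^*c$. Indeed, take a
minimal witness as in Example~\ref{ex:bac}. If its $a$-path has even length,
it is a minimal witness for $b(aa)^*c$. Otherwise it becomes one when we add
an $a$-loop at a vertex of the path. Transfer in the other direction fails,
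because such a loop is not relevant for $ba^*c$.\qed
\end{example}

Our main result concerns the following problem.

\problem{\textsc{rpq-trans}}{RPQs $\qr$ and $\qr'$}{Is $\qr'$
parallel-correct under all policies under which $\qr$ is?}

\begin{theorem}\label{thm:main}
\textsc{rpq-trans} is $\Pi^0_1$-complete, and hence undecidable. Moreover,
\begin{itemize}
\item[(a)] there is a target $\qr'$ over ten labels such that the problem is
$\Pi^0_1$-complete for this $\qr'$ and sources over the same labels; and
\item[(b)] there is a source $\qr$ such that the problem is
$\Pi^0_1$-complete for this $\qr$.
\end{itemize}
\end{theorem}

We prepare the proof with a construction and two lemmas. Let $\Gamma$ be the
disjoint union of finite alphabets $\Gamma_1$ and $\Gamma_2$. For
$x,y\in\Gamma^+$, write $x\sim y$ if $x$ and $y$ have the same projection to
$\Gamma_1$ and the same projection to $\Gamma_2$. A \emph{match} of regular
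languages $U,V\subseteq\Gamma^+$ is a pair $(x,y)\in U\times V$ with
$x\sim y$. Existence of a match is the intersection problem for two-tape
automata, whose undecidability is classical~\cite{RS}.

We use six further labels $a,c,\gd,\bg,\md,\en$. The target language $L'$
depends only on $\Gamma_1$ and $\Gamma_2$:
\begin{align*}
 K  &= \varepsilon+\Gamma+\Gamma_1\,c^*\,\Gamma_1+\Gamma_2\,c^*\,\Gamma_2,\\
 M_1&= a^*Ka^*\;\md\;\Gamma(c\Gamma)^*,\\
 M_2&= \Gamma(a\Gamma)^*\;\md\;c^*(\varepsilon+\Gamma)c^*,\\
 L' &= \gd\;\bg\;(M_1+M_2)\;\en .
\end{align*}
The languages $U$ and $V$ enter through a \emph{test language} $T$. Notice
that $V$ is read backwards:
\begin{align*}
 U_a&=\{x_1\,a\,x_2\cdots a\,x_n\mid x_1\cdots x_n\in U\},\\
 V_c&=\{y_n\,c\,y_{n-1}\cdots c\,y_1\mid y_1\cdots y_n\in V\},\\
 T  &=\bg\,a^*\,\md\,c^*\,\en\;\;\bg\,U_a\,\md\,V_c\,\en .
\end{align*}

Let $x\sim y$ have length $n$. There is a unique permutation $\tau$ of
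$\{1,\dots,n\}$ such that $y_j=x_{\tau(j)}$ for all $j$, and $\tau$ is
increasing on $\{j\mid y_j\in\Gamma_r\}$ for both $r=1$ and $r=2$. The
\emph{twin graph} of $(x,y)$ with root $o$ consists of the facts
\[
\begin{array}{ll}
 x_i(i,i) & (1\le i\le n),\\[2pt]
 a(i,i+1),\quad c(\tau(i+1),\tau(i)) & (1\le i<n),\\[2pt]
 \gd(o,o),\quad \bg(o,1),\quad \md(n,\tau(n)),\quad \en(\tau(1),o).
\end{array}
\]
The root is an arbitrary vertex and may be one of $1,\dots,n$. The loops spell
$x$ along the $a$-path, and the reverse of $y$ along the $c$-path.

\begin{example}
Let $\Gamma_1=\{0,1\}$, $\Gamma_2=\{\bar0,\bar1\}$, $x=0\bar01$ and
$y=\bar001$. The twin graph has the loops $0(1,1)$, $\bar0(2,2)$, $1(3,3)$,
the $a$-path $1,2,3$ and the $c$-path $3,1,2$. The fact $c(1,2)$ points in the
direction of the $a$-path. This is harmless because the loops at $1$ and $2$
come from different alphabets. If both came from $\Gamma_1$, a $K$-walk could
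bypass $a(1,2)$, and the instance would not be a minimal witness for $L'$.\qed
\end{example}

The first lemma says that a match refutes transfer.

\begin{lemma}\label{lem:complete}
Let $G$ be a twin graph, with root $o$, of a match of $U$ and $V$.
\begin{itemize}
\item[(i)] $G$ is a minimal witness of $(o,o)$ for $L'$.
\item[(ii)] $G$ is not relevant for any regular language $L\supseteq T$ in
which all words containing $\gd$ belong to $L'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) An $L'$-walk in $G$ leads from $o$ to $o$ and uses the four facts labeled
$\gd,\bg,\md,\en$. Between $\bg$ and $\md$ it goes from $1$ to $n$, and
between $\md$ and $\en$ it goes from $\tau(n)$ to $\tau(1)$. A walk of type
$M_2$ clearly exists. Every walk of that type uses all $a$-facts and all
$\Gamma$-loops before $\md$, and all $c$-facts after it.

A walk of type $M_1$ uses all $c$-facts and all $\Gamma$-loops after $\md$.
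Before $\md$, it follows the $a$-path from $1$ to some $i$, takes a $K$-walk
to some $i'$, and follows the $a$-path from $i'$ to $n$. It suffices to show
$i'\le i$. For labels in $\varepsilon+\Gamma$ we have $i'=i$. For a label in
$\Gamma_rc^*\Gamma_r$ we have $i=\tau(j)$ and $i'=\tau(j')$ with $j'\le j$ and
$y_j,y_{j'}\in\Gamma_r$. Then $i'\le i$ by the choice of $\tau$.

(ii) Suppose that $H\supseteq G$ is a minimal witness of $(s,t)$ for $L$. An
$L$-walk from $s$ to $t$ in $H$ uses all facts of $H$, including $\gd(o,o)$,
so its label is in $L'$. In such a word, $\gd$ occurs only at the beginning
and $\en$ only at the end. So the walk starts with $\gd(o,o)$ and ends with
$\en(\tau(1),o)$, and $s=t=o$. But $x\in U$ and $y\in V$, so $G$ contains a
$T$-walk from $o$ to $o$. That walk avoids $\gd(o,o)$, contradicting the
minimality of $H$.
\end{proof}

The second lemma is the core of the proof. A minimal witness for $L'$ can
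identify the vertices of a walk in many ways, and its $\Gamma$-facts need not
be loops. The presence of one $T$-walk rules out all unintended shapes.

\begin{lemma}\label{lem:sound}
Let $W$ be a minimal witness of $(s,t)$ for $L'$ that contains a $T$-walk.
Then $U$ and $V$ have a match. If the $T$-walk starts in $s$, then $s=t$ and,
up to renaming, $W$ is a twin graph of a match, with root $s$.
\end{lemma}

\begin{proof}
As $W$ is the set of facts of an $L'$-walk, it has exactly one fact with each
of the labels $\gd,\bg,\md,\en$, and these have the form
\[
  \gd(s,o),\qquad \bg(o,p),\qquad \md(p',q),\qquad \en(q',t).
\]
Call a walk in $W$ a \emph{left} walk if it leads from $p$ to $p'$, and a
\emph{right} walk if it leads from $q$ to $q'$. Minimality gives:
\begin{itemize}
\item[$(\dagger)$] if a left walk has label $w$, a right walk has label $w'$,
and $w\md w'\in M_1+M_2$, then the two walks together use all facts of $W$
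with labels in $\{a,c\}\cup\Gamma$.
\end{itemize}
The $T$-walk has to use the facts labeled $\bg,\md,\en$ above. It therefore
supplies a left $a^*$-walk, a right $c^*$-walk, a left $U_a$-walk and a right
$V_c$-walk. Its factor $\en\bg$ shows that $t=o$.

\smallskip\noindent\emph{Step 1: two simple paths.}
By $(\dagger)$ for $M_1$ and the right $V_c$-walk, every left $a^*Ka^*$-walk
uses all $a$-facts. Shorten the left $a^*$-walk to a simple path
$p=p_1,\dots,p_n=p'$. It follows that the $a$-facts of $W$ are exactly the
facts $a(p_i,p_{i+1})$. It also follows that
\begin{equation}\label{eq:forward}
  \text{no $K$-walk leads from $p_i$ to $p_j$ with $i<j$,}
\end{equation}
since otherwise a left $a^*Ka^*$-walk would avoid $a(p_i,p_{i+1})$. In the
same way, $(\dagger)$ for $M_2$ and the left $U_a$-walk shows that the
$c$-facts form a simple path from $q$ to $q'$, and that no $\Gamma$-fact leads
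from a vertex of that path to a later one.

\smallskip\noindent\emph{Step 2: every vertex of either path has a
$\Gamma$-loop.}
The left $U_a$-walk alternates between $\Gamma$-steps and $a$-steps, and it
begins and ends with a $\Gamma$-step. Each vertex on it is $p$, $p'$ or an
endpoint of an $a$-fact, and hence is some $p_i$. Its $a$-steps increase the
index by one, and by \eqref{eq:forward} its $\Gamma$-steps do not increase the
index.

Let $i<n$. The first step to an index above $i$ is $a(p_i,p_{i+1})$. The step
before it is a $\Gamma$-step from some $p_j$ with $j\le i$ to $p_i$. By
\eqref{eq:forward} we get $j=i$, so this step is a loop at $p_i$. The last
step of the walk is a $\Gamma$-step into $p_n$, so it is a loop as well. The
same argument applies to the right $V_c$-walk and the $c$-path.

\smallskip\noindent\emph{Step 3: the paths have the same vertices.}
Choose one $\Gamma$-loop at each $p_i$. With the $a$-path, these loops form a
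left $\Gamma(a\Gamma)^*$-walk. By $(\dagger)$ for $M_2$ and the right
$c^*$-walk, they are all the $\Gamma$-facts of $W$. Likewise, one loop at each
vertex of the $c$-path yields a right $\Gamma(c\Gamma)^*$-walk. By $(\dagger)$
for $M_1$ and the left $a^*$-walk, these loops, too, are all the
$\Gamma$-facts of $W$. So the two paths have the same vertices, and each of
these vertices has exactly one $\Gamma$-loop.

\smallskip\noindent\emph{Step 4: the match.}
Rename $p_i$ to $i$, and write the $c$-path as $\tau(n),\dots,\tau(1)$ for a
permutation $\tau$. Let $x_i$ be the label of the $\Gamma$-loop at $i$, and
let $y_j=x_{\tau(j)}$. There is just one left $\Gamma(a\Gamma)^*$-walk, and it
has label $x_1a\cdots ax_n$. Hence $x\in U$, and similarly $y\in V$. If $j'<j$
and $y_{j'},y_j\in\Gamma_r$, then a $\Gamma_rc^*\Gamma_r$-walk leads from
$\tau(j)$ to $\tau(j')$, and \eqref{eq:forward} gives $\tau(j')<\tau(j)$.
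Thus $x\sim y$, and $\tau$ is the permutation in the definition of the twin
graph.

Finally, the $T$-walk starts in $o$. If it starts in $s$, then $s=o=t$, and we
have shown that $W$ consists of exactly the facts of the twin graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Transfer fails if and only if some nonempty instance is relevant for $\qr'$
but not for $\qr$. By Proposition~\ref{prop:rel} this is semidecidable, so the
problem is in $\Pi^0_1$.

(a) Let $L=L'+T$. If $U$ and $V$ have a match, then (W2) fails for
$\qr=\qr_L$ and $\qr'=\qr_{L'}$ by Lemma~\ref{lem:complete}. If they have no
match, then by Lemma~\ref{lem:sound} no minimal witness for $L'$ contains a
$T$-walk. Each of them is then a minimal witness for $L$, so (W2) holds.

Now fix $\Gamma_1=\{0,1\}$ and $\Gamma_2=\{\bar0,\bar1\}$, which fixes $L'$.
Post's correspondence problem over $\{0,1\}$ is
$\Sigma^0_1$-complete (see, e.g.,~\cite{HU}). For an input
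$(u_1,v_1),\dots,(u_m,v_m)$, let
\[
  U=\Bigl(\sum_{i=1}^m\bar0^{\,i}\,\bar1\,u_i\Bigr)^{+},\qquad
  V=\Bigl(\sum_{i=1}^m\bar0^{\,i}\,\bar1\,v_i\Bigr)^{+}.
\]
The projection to $\Gamma_2$ encodes a sequence of indices, and the projection
to $\Gamma_1$ is the corresponding concatenation. So a match exists if and
only if the input has a solution.

(b) We sketch the idea; the proof is in Appendix~\ref{app:source}. We fix $U$
and $V$ so that their matches describe the halting computations of one
machine. The input of the machine is selected by adding words to the target
that make the twin graphs for all other inputs non-minimal. These words have
minimal witnesses of their own, but of bounded degree. A fixed addition to the
source makes all such instances relevant.
\end{proof}

\begin{remark}
The reduction for (a) has three further consequences. First, twin graphs have
more than one fact, so the refuting policy $\pol_G$ sends every fact to some
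node. Undecidability therefore persists if policies may not discard facts.
Second, it is undecidable whether every minimal witness for one RPQ is a
minimal witness for another.

Third, the reduction works for Boolean RPQs, which ask whether any $L$-walk
exists. Lemmas~\ref{lem:pc} and~\ref{lem:trans} use only monotonicity. The
twin graph of a match is minimal for the Boolean target, and each of its
supersets still has a $T$-walk after $\gd(o,o)$ is deleted. For the other
direction, the first claim of Lemma~\ref{lem:sound} allows a $T$-walk between
any two vertices. Boolean RPQs can be written as linear monadic Datalog
programs. So one-round transfer is undecidable for these programs too, whereas
their containment is decidable~\cite{CGKV}.\qed
\end{remark}

Twin graphs consist of two long paths through the same vertices. We next
consider queries whose minimal witnesses have only one long path.

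\begin{definition}
An RPQ is \emph{single-star} if its language is given as a finite union of
languages $uA^*v$, with $u,v\in\Sigma^*$, $uv\ne\varepsilon$, and a possibly
empty set $A\subseteq\Sigma$.
\end{definition}

\begin{theorem}\label{thm:star}
\textsc{rpq-trans} is decidable if both queries are single-star.
\end{theorem}

\begin{proof}[Proof (sketch)]
A minimal witness for the target is a simple path with boundedly many further
facts, so it has bounded treewidth. If it is relevant for the source, then
boundedly many links suffice in Lemma~\ref{lem:links}. This makes the failure
of (W2) expressible in monadic second-order logic. The proof is in
Appendix~\ref{app:star}.
\end{proof}

\section{Families of Distribution Policies}\label{sec:families}

We now return to arbitrary RPQs and restrict the policies instead.
Section~\ref{sec:bounded} bounds the size of the network, and
Section~\ref{sec:generous} removes the dependence on minimality.

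\subsection{Networks of bounded size}\label{sec:bounded}

\problem{\textsc{bounded-rpq-trans}}{RPQs $\qr$ and $\qr'$, and $k\ge1$ in
unary}{Does parallel-correctness $k$-transfer from $\qr$ to $\qr'$?}

\begin{theorem}\label{thm:k}
\textsc{bounded-rpq-trans} is \PSPACE-complete. It is \PSPACE-hard for every
fixed $k\ge1$, even if the target language consists of a single letter.
\end{theorem}

\begin{proof}
Up to renaming, the sets in (W2$_k$) use vertices from a fixed set of size
$2k$. We enumerate them and apply Proposition~\ref{prop:rel} to both queries.

For hardness, recall that inclusion of regular languages
$B_1,B_2\subseteq\{0,1\}^*$ given by nondeterministic automata is
\PSPACE-complete~\cite{MS}, and hence so is non-inclusion. Let the target
language be $\{\gd\}$, and let the source language be
$L=\gd\,\bg B_1\en+\bg B_2\en$. The minimal witnesses for the target are the
sets $\{\gd(u,v)\}$.

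Let $w\in B_1\setminus B_2$. Then $\gd(u,v)$, followed by a path with label
$\bg w\en$ through new vertices, is a minimal witness for $L$, whether or not
$u=v$. So parallel-correctness $k$-transfers for all $k$.

Now let $B_1\subseteq B_2$. An $L$-walk can use $\gd(u,u)$ only as its first
step, and dropping this step leaves an $L$-walk with the same endpoints. So
$\{\gd(u,u)\}$ is not relevant for $L$, and $k$-transfer fails for all $k$.
\end{proof}

We can now answer the question from the introduction.

\begin{corollary}\label{cor:size}
There is no computable function $k(\qr,\qr')$ such that, for all RPQs $\qr$
and $\qr'$, $k(\qr,\qr')$-transfer implies transfer. If the target language is
finite, then the number of states of its automaton is such a bound, and
\textsc{rpq-trans} for finite target languages is \PSPACE-complete.
\end{corollary}

\begin{proof}
Such a function and Theorem~\ref{thm:k} would contradict
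Theorem~\ref{thm:main}. If an automaton with $n$ states accepts a finite
language, all accepted words are shorter than $n$. Its minimal witnesses then
have fewer than $n$ facts, so (W2$_n$) implies (W2). Both complexity bounds
follow from the proof of Theorem~\ref{thm:k}.
\end{proof}

\subsection{Generous policies}\label{sec:generous}

In analogy with the notion for CQs in~\cite{AGKNS}, a policy is
\emph{$\qr_L$-generous} if the facts of every $L$-walk meet. The policy in
Example~\ref{ex:bac} is of this kind. Call an instance \emph{$L$-traversable}
if some $L$-walk, which may also use other facts, uses all of its facts. For a
word $w$, let $\pth(w)$ be the set of facts of a simple path with label $w$.

\begin{lemma}\label{lem:generous}
Let $\qr_L$ and $\qr_{L'}$ be arbitrary RPQs. Then $\qr_{L'}$ is
parallel-correct under all $\qr_L$-generous policies if and only if
\begin{itemize}
\item[(W3)] $\pth(w)$ is $L$-traversable for every $w\in L'$.
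\end{itemize}
\end{lemma}

\begin{proof}
(if) A minimal witness $W$ for $L'$ is the image of some $\pth(w)$ with
$w\in L'$ under a mapping of vertices. Extend this mapping arbitrarily to an
$L$-walk that traverses $\pth(w)$. The image is an $L$-walk that traverses
$W$, so $W$ meets under every generous policy.

(only-if) For $w\in L'$, the instance $F=\pth(w)$ is a minimal witness for
$L'$. If it is not $L$-traversable, then $\pol_F$ is $\qr_L$-generous, but $F$
does not meet under it.
\end{proof}

\begin{theorem}\label{thm:generous}
Given RPQs $\qr$ and $\qr'$, it is $\Pi^P_2$-complete to decide whether $\qr'$
is parallel-correct under all $\qr$-generous policies.
\end{theorem}

\begin{proof}[Proof (sketch)]
Traversability is in NP. An $L$-walk in which a label occurs often can be
pumped so as to traverse any further fact with that label. It follows that a
violation of (W3) is witnessed by a word of polynomial length. Hardness is by
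reduction from $\Pi_2$-QBF. The proof is in Appendix~\ref{app:generous}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For regular path queries, one can decide whether every correct placement for
one query serves another on a network of a given size, but one cannot decide
whether this holds for all sizes. Decidability of containment thus does not
carry over to transfer.

Some questions remain. Our reduction uses ten labels, and we do not know
whether transfer is decidable over one or two labels. The cutwidth bounds
of~\cite{AGW} may help for one label. We have not determined the complexity of
the single-star case, nor that of $k$-transfer with $k$ in binary. Finally, it
would be interesting to know whether transfer is decidable for CQs whose atoms
may refer to the transitive closure of a single relation.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:trans}: Transferability}

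\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:source}

An instance has \emph{degree at most $d$} if, for each label, every vertex is
the tail of at most $d$ facts and the head of at most $d$ facts with that
label. We first show that a single RPQ can make all such instances relevant.

\begin{lemma}\label{lem:cover}
For every schema $\Sigma_0$ and every $d$, there is a regular language $Z$
over $\Sigma_0$ and some new labels with the following properties. Every word
of $Z$ starts with a new label $z_0$. Every instance $W$ over $\Sigma_0$ of
degree at most $d$ is contained in a minimal witness for $Z$ of a pair $(s,t)$
in which the only fact with tail $s$ has label $z_0$.
\end{lemma}

\begin{proof}
Let $\sigma_1,\dots,\sigma_r$ list every label of $\Sigma_0$ exactly $2d^2+1$
times. With new labels $z_0,\dots,z_r$, let
\[
  Z=z_0\,\prod_{i=1}^r\bigl((z_i\sigma_i)^*\,z_i\,z_0\bigr).
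\]
Say that distinct facts $\sigma(u,v)$ and $\sigma(u',v')$ of $W$
\emph{conflict} if $\sigma(u,v')\in W$ or $\sigma(u',v)\in W$. Each fact
conflicts with at most $2d^2$ others. By greedy coloring, $W$ can be
partitioned into conflict-free, possibly empty, classes $W_1,\dots,W_r$ such
that the facts of $W_i$ have label $\sigma_i$. Facts in the same class have
different heads.

We extend $W$ to an instance $H$. Add new vertices $b_i,b_i'$ and facts
$z_0(b_i,b_i')$ for $0\le i\le r$. If $W_i$ consists of
$\sigma_i(u_1,v_1),\dots,\sigma_i(u_\ell,v_\ell)$ with $\ell\ge1$, add
\[
 z_i(b'_{i-1},u_1),\quad z_i(v_1,u_2),\quad\dots,\quad
 z_i(v_{\ell-1},u_\ell),\quad z_i(v_\ell,b_i).
\]
If $W_i$ is empty, add $z_i(b'_{i-1},b_i)$. Then $H$ is the set of facts of a
$Z$-walk from $s=b_0$ to $t=b_r'$.

We show that there is no other $Z$-walk from $s$. Assume inductively that the
$i$-th factor of the product starts in $b'_{i-1}$. Its first step is forced.
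Suppose that it has just taken the $z_i$-fact that precedes
$\sigma_i(u_j,v_j)$ in the list. No $z_0$-fact leaves $u_j$, so the walk
continues with a $\sigma_i$-fact and then a $z_i$-fact. The $\sigma_i$-fact
therefore leads to some $v_{j'}$, and $j'=j$ as $W_i$ is conflict-free. Only
one $z_i$-fact leaves $v_j$. So the walk follows the list until it reaches
$b_i$, from where it can only go to $b_i'$. Hence $H$ is a minimal witness of
$(s,t)$.
\end{proof}

\paragraph{The fixed languages $U$ and $V$.}
By the standard simulation of Turing machines by string
rewriting~\cite{Post}, there is a finite set $R$ of rules $\alpha\to\beta$
over an alphabet $\Delta\supseteq\{\lm,1,\rmk,h\}$ such that
$\{N\mid \lm1^N\rmk\to_R^*h\}$ is $\Sigma^0_1$-complete. Let
$\Gamma_1=\Delta\cup\{\sepr,\mk\}$, with two new symbols, and let $\Gamma_2$
consist of barred copies of the symbols in $\Delta\cup\{\sepr\}$. Words are
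barred letter by letter. Let
\begin{align*}
 C&=\sum_{\delta\in\Delta}\bar\delta\,\delta,
 &U&=\lm\,1^*\,\rmk\,\mk\,\sepr\;
   \Bigl(C^*\Bigl(\sum_{\alpha\to\beta\in R}\bar\alpha\,\beta\Bigr)C^*\;
   \bar{\sepr}\,\sepr\Bigr)^{*}\;\bar h\,\bar{\sepr},
 &V&=(C+\bar{\sepr}\,\sepr+\mk)^+.
\end{align*}
The two projections of a word $x\in U$ are, after removing bars,
\[
  w_0\,\mk\,\sepr\,w_1\,\sepr\cdots w_m\,\sepr
  \qquad\text{and}\qquad
  w_0'\,\sepr\cdots w_{m-1}'\,\sepr\,h\,\sepr,
\]
where $w_0=\lm1^N\rmk$ for some $N$, and $w'_{i-1}\to_Rw_i$ for $1\le i\le m$.
All such sequences arise from words in $U$. There is a $y\in V$ with $x\sim y$
if and only if the two displayed words are equal once $\mk$ is deleted. This
means that $w_i=w_i'$ for $i<m$ and $w_m=h$, so that $x$ describes a
derivation of $h$ from $w_0$. The word $x$ contains $\mk$ exactly once, at
position $N+3$. Therefore
\[
  J=\{j\mid x_{j+1}=\mk\text{ for some match $(x,y)$ of $U$ and $V$}\}
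   =\{N+2\mid \lm1^N\rmk\to_R^*h\}
\]
is $\Sigma^0_1$-complete.

\paragraph{The reduction.}
Build $L'$ and $T$ from $\Gamma_1,\Gamma_2,U,V$ as in Section~\ref{sec:trans}.
Let $Z$ be given by Lemma~\ref{lem:cover} for
$\Sigma_0=\{\bg,\md,\en,a,c,\mk\}$ and $d=4$, with new labels that occur in
neither $L'$ nor $T$. The fixed source language is
\[
  L=L'+T+Z.
\]
A number $j$ is mapped to the target language $L_j'=L'+X_j$, where
\[
  X_j=\bg\,(a^*\setminus\{a^j\})\,\mk\,a^*\,\md\,c^*\,\en .
\]
A twin graph of a match $(x,y)$ contains an $X_j$-walk if and only if
$x_{j+1}\ne\mk$, and in that case the walk leads from the root to the root. We
show that parallel-correctness transfers from $\qr_L$ to $\qr_{L_j'}$ if and
only if $j\notin J$.

\paragraph{(only-if)}
Let $j\in J$, and let $G$ be a twin graph of a match with $x_{j+1}=\mk$. It
has no $X_j$-walk, so it is a minimal witness for $L_j'$ by
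Lemma~\ref{lem:complete}(i). No word of $T$ or $Z$ contains $\gd$, so $G$ is
not relevant for $L$ by Lemma~\ref{lem:complete}(ii). Thus (W2) fails.

\paragraph{(if)}
Let $j\notin J$, and let $W$ be a minimal witness of $(s,t)$ for $L_j'$. We
show that $W$ is relevant for $L$.

\smallskip\noindent
\textbf{Case 1 ($W$ has no $X_j$-walk from $s$ to $t$).} Then $W$ is a minimal
witness of $(s,t)$ for $L'$. Suppose that it has a $T$-walk from $s$ to $t$.
By Lemma~\ref{lem:sound}, it is a twin graph of a match $(x,y)$ with root
$s=t$. As $j\notin J$, we have $x_{j+1}\neq\mk$, which gives an $X_j$-walk
from $s$ to $t$, a contradiction. Nor does $W$ have a $Z$-walk, as it has no
$z_0$-fact. So $W$ is a minimal witness of $(s,t)$ for $L$.

\smallskip\noindent
\textbf{Case 2 ($W$ has an $X_j$-walk from $s$ to $t$).} We normalize this
walk inside $W$. Shorten its $c^*$-part and its second $a^*$-part to simple
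paths. If its first $a^*$-part is not a simple path, then that part contains a
simple cycle, possibly a loop, through some vertex $v$. In this case replace
the part by a simple path to $v$, then $j+1$ rounds of the cycle, and then a
simple path from $v$ to its endpoint. The new part is longer than $j$.

We obtain an $X_j$-walk from $s$ to $t$ whose $a$-facts lie on at most four
simple paths and cycles, and whose $c$-facts lie on one simple path. By
minimality, it uses all facts of $W$. Hence $W$ is an instance over $\Sigma_0$
of degree at most $4$. Lemma~\ref{lem:cover} gives a minimal witness
$H\supseteq W$ of some $(s',t')$ for $Z$ in which only a $z_0$-fact leaves
$s'$. No word of $L'+T$ starts with $z_0$, so $H$ is a minimal witness of
$(s',t')$ for $L$.\qed

\subsection{Proof of Theorem~\ref{thm:star}}\label{app:star}

Let $\qr=\qr_L$, and let $n$ bound $|uv|$ in all expressions $uA^*v$ of both
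queries. The middle part of a $uA^*v$-walk can be shortened to a simple path.
So every minimal witness for either query is the set of facts of a matching
walk $\pi_1\pi_2\pi_3$, where $\pi_2$ is a simple path and $\pi_1,\pi_3$ have
at most $n$ steps in total.

\paragraph{Few links suffice.}
Let $F$ be a minimal witness for $\qr'$. It consists of a simple path $\rho$
and at most $n$ further facts, so its treewidth is at most $2n+1$. We claim
that if $F$ is relevant for $L$, then $(*)$ in Lemma~\ref{lem:links} holds
with at most $3n+2$ links, whose endpoints lie in $\adom(F)\cup\{s,t\}$.

Let $H\supseteq F$ be a minimal witness of $(s,t)$ for $L$, with a walk
$\pi=\pi_1\pi_2\pi_3$ as above. By Lemma~\ref{lem:links}, it suffices to show
that there are at most $3n+1$ places where a fact $e\in F$ is followed in
$\pi$ by a fact $g\notin F$. At most $n$ of these places involve a step of
$\pi_1$ or $\pi_3$. The others lie within the simple path $\pi_2$, so they
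have distinct facts $e$. At most $n+1$ facts of $F$ lie outside $\rho$ or are
last on $\rho$. In all remaining places, $e$ has a successor $e'$ on $\rho$.
This fact differs from $g$ and has the same tail, so it is not on $\pi_2$. As
$\pi$ uses all of $H$, it is on $\pi_1$ or $\pi_3$. Since $e'$ determines $e$,
this accounts for at most $n$ places. The claim follows.

\paragraph{Deciding (W2).}
We use monadic second-order logic (MSO) with quantification over vertices,
edges and sets of these. It is decidable, given $m$ and such a sentence,
whether the sentence holds in some finite edge-labeled graph of treewidth at
most $m$~\cite{Cou}.

Fix an automaton for $L$. Whether $(*)$ holds depends on the word $w$ of a
link only through the relation on states that $w$ induces. There are finitely
many relations induced by nonempty words, and they can be computed. For each
list of at most $3n+2$ such relations, $(*)$ is expressed by an MSO formula
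whose free variables are $s$, $t$ and the endpoints of the links. Indeed, the
absence of an $L$-walk is expressed by a closed set as in the proof of
Proposition~\ref{prop:rel}, with one set variable per state. Being a minimal
witness for $\qr'$ is expressed in the same way.

We can thus compute a sentence which states that
\begin{itemize}
\item no two edges have the same label, tail and head, and there are at least
two isolated vertices;
\item the set $F$ of all edges is a minimal witness for $\qr'$; and
\item no choice of vertices $s,t$ and of at most $3n+2$ links between vertices
of the graph satisfies $(*)$.
\end{itemize}
The isolated vertices stand in for $s$ and $t$ if these lie outside
$\adom(F)$. By the claim and Lemma~\ref{lem:links}, the sentence has a finite
model of treewidth at most $2n+1$ if and only if (W2) fails.\qed

\section{Proofs for Section~\ref{sec:families}: Families of Distribution
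Policies}

\subsection{Proof of Theorem~\ref{thm:generous}}\label{app:generous}

Let $\qr=\qr_L$ and $\qr'=\qr_{L'}$. By Lemma~\ref{lem:generous}, we have to
decide (W3).

\paragraph{Upper bound.}
Let both automata have at most $n$ states. We use two simple observations.
Any nonempty word labels some walk between any two prescribed vertices of
$\dom$. Any nonempty segment of a run can be replaced by a nonempty segment of
length at most $n$ between the same states.

First, traversability is in NP. If an $L$-walk traverses $F$, mark one
occurrence of each fact of $F$ and shorten the unmarked stretches by the two
observations. This gives an $L$-walk of length at most $(|F|+1)(n+1)$ that
traverses $F$.

Second, let $\pi$ be an $L$-walk with more than $n$ steps labeled $\sigma$,
and let $e$ be any $\sigma$-fact. Then some $L$-walk consists of the steps of
$\pi$ and further steps that include $e$. Indeed, in an accepting run two of
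the $\sigma$-steps start in the same state. So that state lies on a cycle with
some label $z=\sigma z'$. Let $v$ be the tail of the first of the two steps.
Insert before this step a walk with label $z$ from $v$ to the tail of $e$,
then $e$, and then a walk with label $z'z$ back to $v$. The inserted label is
$z^3$, so the result is an $L$-walk.

Now let $w\in L'$ violate (W3). Mark the first $n+1$ occurrences of each
letter in $w$, or all of them if there are fewer. Shorten every maximal
nonempty unmarked stretch to a nonempty stretch of length at most $n$. This
yields a word $w'\in L'$ of length $O(n^2|\Sigma|)$. Gaps remain nonempty, so
the marked facts of $\pth(w)$ and of $\pth(w')$ form isomorphic instances.

Suppose that $\pth(w')$ is $L$-traversable. Then some $L$-walk traverses the
marked facts of $\pth(w)$. The label of any unmarked fact of $\pth(w)$ occurs
more than $n$ times on this walk. So the unmarked facts can be added one by
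one, contradicting the choice of $w$. Hence $w'$ violates (W3) as well. It
thus suffices to test an NP property for all words of polynomial length, which
is possible in $\Pi^P_2$.

\paragraph{Lower bound.}
Truth of formulas $\forall x_1,\dots,x_m\,\exists y_1,\dots,y_\ell\;
C_1\wedge\dots\wedge C_r$ with clauses $C_i$ is
$\Pi_2^P$-complete~\cite{Sto}. As labels we use the clauses, the literals over
$x_1,\dots,x_m$, and a symbol $\square$. For a literal $\lambda$, let the word
$B_\lambda$ list $\lambda$ itself, if its variable is universal, and all
clauses that contain $\lambda$, with $\square$ after every letter. Let
\[
  L'=(x_1+\neg x_1)\cdots(x_m+\neg x_m)\,C_1\cdots C_r,\qquad
  L=\square\prod_{\xi}(B_\xi+B_{\neg\xi}),
\]
where $\xi$ ranges over all variables. The words $w\in L'$ correspond to the
assignments of the universal variables, and the words of $L$ arise from the
assignments of all variables.

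The letters of $w$ are distinct and different from $\square$, and
$\square$-steps can connect any two vertices. So $\pth(w)$ is $L$-traversable
if and only if some word of $L$ contains all letters of $w$. This says that
some assignment extends the one given by $w$ and satisfies every clause.
Hence (W3) holds if and only if the formula is true.\qed

\end{document}
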